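# THE PRICE OF A SIMPLE REFERENCE RULE FOR CLASSIFIERS THAT ABSTAIN

Claude

*Autonomous unpublished manuscript*

The averaged classifier of Freund, Mansour and Schapire either abstains or, with high probability, agrees with a reference rule that does not depend on the training set. That rule is a vote over the whole hypothesis class. We ask whether any algorithm can give the same guarantee with a simpler reference. We measure an algorithm by the worst-case ratio between its probability of erring or abstaining and the error of the best hypothesis, allowing an arbitrarily small additive term and failure probability.

On finite instance spaces we determine the optimal ratio for every family of references containing the class, and show that exponential weights attain it. If the reference may consult only $k$ of $N$ hypotheses, with $k$ even, the ratio for the worst class is exactly $2N/k$. For halfspaces on the worst finite subset of $\mathbb R^d$, a single halfspace as reference costs exactly $d+2$. If that halfspace must have error within a factor $r>1$ of the best, then for $d\ge20$ the logarithm of the ratio is of order $\ln d+d\ln(r/(r-1))$.

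**1. Introduction.** A learning algorithm that may abstain can promise more than a small error rate. It can promise that its answers do not depend on the accidents of the training set. Freund, Mansour and Schapire [7] proved such a guarantee for a vote with exponential weights. For every distribution there is a fixed rule $f$, which we call a *reference*, such that on any given instance their classifier is very unlikely to contradict $f$. Its *loss*, by which we mean the probability of erring or abstaining, is at most a constant times the error $\varepsilon^*$ of the best hypothesis, plus a term that vanishes with the sample size. The constant is 5 in their main corollary, and their analysis allows any constant above 2.

Their reference is a complicated object, since it involves every hypothesis in the class. A user who chose to work with halfspaces might prefer to be told that all the answers are those of one good halfspace. Two passages of [7] touch on this. Section 5 asks which rule should serve as the "gold standard" for the classifier. Section 8 records the suggestion that abstention, and not averaging, is responsible for its behavior. If so, some other abstaining algorithm should give the same guarantees with a simple reference.

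A small example shows the difficulty. Label the corners of a triangle $-1$ and its center $+1$. Any three of these examples can be fitted by a halfplane, so every distribution on them has $\varepsilon^*\le1/4$. A vote of four halfplanes fits all four examples, but no single halfplane does. An algorithm whose reference is a halfplane must therefore give up one example, and it can use the data to choose which. We will see that there is always a distribution at which it gives up all four. Its loss there is close to 1, whatever the sample size.

We develop this observation into four results. Throughout, the instance space is finite and guarantees must hold for all distributions. The *ratio* is the best constant $\kappa$ in a loss bound $\kappa\varepsilon^*+\gamma$, where $\gamma$ and the probability $\delta$ of contradicting the reference can be made arbitrarily small.

First, we prove a converse to [7]. Take any algorithm with loss at most $\kappa\varepsilon^*+\gamma$, and any weighted vote over the class. At some distribution, the reference must agree with that vote wherever the dissenting weight is below $(1-\gamma-\delta)/\kappa$. This determines the optimal ratio for every family of permitted references that contains the class. The algorithm of [7] attains it, with a larger abstention threshold.

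Second, if the reference may be any function of $k$ of the $N$ hypotheses, with $k$ even, then the ratio for the worst class is exactly $2N/k$. That class has VC-dimension at most $\log_2N$, yet a constant ratio requires a reference that consults a constant fraction of it.

Third, we consider halfspaces in $\mathbb R^d$, taking the worst case over finite instance spaces. The optimal ratios are as follows.

| Permitted reference | Optimal ratio |
|---|---|
| any rule | $2$ |
| any halfspace | $d+2$ |
| a halfspace with error at most $r\varepsilon^*+\gamma$, where $r>1$ and $d\ge20$ | $\exp\Theta\big(\ln d+d\ln\frac r{r-1}\big)$ |

The vote in [7] has error at most about $2\varepsilon^*$. Replacing it by a single halfspace with the same guarantee thus raises the ratio from 2 to $e^{\Theta(d)}$. The upper bound in the last row rests on an extension of the centerpoint theorem, which finds a point that is deep and also violates few given constraints.

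Fourth, suppose that agreement with the reference is required only on a random instance. For fixed $\kappa>2$, the number of hypotheses needed for the worst class is then asymptotic to $2\ln(1/\delta)/\ln(\kappa^2/(4\kappa-4))$ as $\delta\to0$.

The closest earlier work is on pointwise-competitive selective classification [6, 15], in which the reference is the best hypothesis itself. Gelbhart and El-Yaniv [8] characterized fast abstention rates in that model by the disagreement coefficient. Those results do not apply once the reference may be chosen freely, which is the case studied here. Hanneke, Karbasi, Mahmoody, Mehalel and Moran [9] used an intermediate value argument to prove that a factor 2 is necessary for deterministic learners under targeted poisoning. The first row of our table is the analog of their bound. Private prediction [5] and pointwise replicability [10] obtain stable predictions through randomization rather than abstention.

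Several of our tools come from elsewhere. Chase, Moran and Yehudayoff [4] used a fixed-point theorem to find distributions on which a learner is unstable. Bousquet, Hanneke, Moran and Zhivotovskiy [2], building on [12], studied when a lopsided vote can be replaced by one hypothesis. They called the relevant parameter the projection number and related it to the dual Helly number. It is also used in [9] to build proper learners. Our parameter $\pi$ extends theirs. To our knowledge, its identification with the optimal ratio is new, as are the bounds for $k$ hypotheses and for nearly optimal halfspaces.

Section 2 gives the definitions and Section 3 the general bounds. Section 4 counts the hypotheses in the reference, Section 5 treats halfspaces, and Section 6 treats agreement on a random instance. Sections 7 and 8 discuss the results and what they leave open.

**2. The model.** Let $X$ be finite and let $\mathcal H$ be a set of at least two functions from $X$ to $\{-1,+1\}$. A rule $f$ is *right on* an example $z=(x,y)$ if $f(x)=y$. It is right on a set of examples if it is right on each of them. For a distribution $D$ over examples, write $\varepsilon_D(f)$ for the error of $f$, and let $\varepsilon_D^*=\min_{h\in\mathcal H}\varepsilon_D(h)$.

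An *algorithm* draws a fixed number $m$ of independent examples from $D$ and outputs $\hat p:X\to\{-1,0,+1\}$, where 0 means abstention. It may be randomized. Define

$$c_D(x,y)=\Pr[\hat p(x)=y],\qquad L(D)=1-\mathop{\mathrm E}_{z\sim D}c_D(z).$$

Thus $L(D)$ is the loss. A rule $f:X\to\{-1,+1\}$ is a *$\delta$-reference at $D$* if

$$\Pr[\hat p(x)=-f(x)]\le\delta\qquad\text{for every }x\in X.$$

It is an *average $\delta$-reference* if the same probability is at most $\delta$ when $x$ is also random, drawn from $D$.

Let $\mathcal F\supseteq\mathcal H$ be a family of permitted references, and let $1\le r\le\infty$. We call $\kappa>0$ *achievable* if for all $\gamma,\delta>0$ some algorithm satisfies the following at every $D$:

1. $L(D)\le\kappa\varepsilon_D^*+\gamma$.
2. Some $f\in\mathcal F$ with $\varepsilon_D(f)\le r\varepsilon_D^*+\gamma$ is a $\delta$-reference.

For $r=\infty$ the condition on the error of $f$ is omitted. The *ratio* $\kappa(\mathcal F,r)$ is the infimum of the achievable values.

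We compare the ratio with a quantity that involves no learning. For a distribution $w$ over $\mathcal H$, let

$$q_w(x,y)=w\{h:h(x)\ne y\},\qquad Z_\theta(w)=\{z:q_w(z)<\theta\}.$$

Call $t>0$ *admissible* if for every $w$ and every distribution $B$ over examples there is an $f\in\mathcal F$ that is right on $Z_{1/t}(w)$ and satisfies

$$\varepsilon_B(f)\le r\max_{h:\,w(h)>0}\varepsilon_B(h).$$

Again the last condition is omitted for $r=\infty$. Let $\pi(\mathcal F,r)$ be the infimum of the admissible values.

The value $|\mathcal H|$ is admissible, as the heaviest hypothesis shows. No $t<2$ is admissible, since for $w$ uniform on two hypotheses the set $Z_{1/t}(w)$ contains both labels of some instance. The infimum is attained, because for fixed $w$ the set $Z_{1/t}(w)$ is unchanged by a small increase in $t$.

Finally, we recall the algorithm of [7], which has parameters $\eta>0$ and $\Delta\ge0$. With $\hat\varepsilon$ denoting training error, it computes

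$$\hat\ell(x)=\frac1\eta\ln\frac{\sum_{h:\,h(x)=+1}e^{-\eta\hat\varepsilon(h)}}{\sum_{h:\,h(x)=-1}e^{-\eta\hat\varepsilon(h)}}.$$

It predicts the sign of $\hat\ell(x)$ if $|\hat\ell(x)|>\Delta$ and abstains otherwise. Let $\ell(x)$ be the same expression with true errors. Theorem 1 of [7] states that for all $x$, all $s\in\{-1,+1\}$ and all $\lambda>0$,

$$\Pr\Big[s(\ell(x)-\hat\ell(x))\ge2\lambda+\frac\eta{8m}\Big]\le2e^{-2\lambda^2m}.\tag{1}$$

If all hypotheses agree at $x$, both log ratios are infinite with the same sign, and we take their difference to be zero.

**3. General bounds.** Our first theorem is the converse described in the introduction. It holds at every sample size.

THEOREM 1. *Suppose an algorithm satisfies $L(D)\le\kappa\varepsilon_D^*+\gamma$ for all $D$, and let $\theta=(1-\gamma-\delta)/\kappa>0$. For every distribution $w$ over $\mathcal H$ there is a $D$ at which every $\delta$-reference is right on $Z_\theta(w)$.*

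The second theorem relates the ratio to $\pi$.

THEOREM 2. *For $1\le r<s\le\infty$,*

$$\Big(1-\frac rs\Big)\pi(\mathcal F,s)\le\kappa(\mathcal F,r)\le\pi(\mathcal F,r).$$

*If $r\ge\pi(\mathcal F,\infty)$, and in particular if $r=\infty$, then*

$$\kappa(\mathcal F,r)=\pi(\mathcal F,\infty).$$

*The upper bounds are attained by the algorithm of* [7]. *The lower bounds hold even if only average $\delta$-references are required.*

A small loss says that the algorithm is usually right on a typical example. The next lemma finds a distribution at which it is usually right on every example of a given set.

LEMMA 1. *Fix an algorithm, a nonempty set $Z$ of examples, a distribution $B$ and $\lambda\in[0,1)$. There is a distribution $\nu$ on $Z$ such that $D=\lambda B+(1-\lambda)\nu$ satisfies*

$$c_D(z)\ge1-\frac{L(D)}{1-\lambda}\qquad\text{for all }z\in Z.$$

PROOF. Regard $D$ as a function of $\nu$. Put $g_z(\nu)=1-c_D(z)$ and $\bar g(\nu)=\sum_z\nu_zg_z(\nu)$. These are polynomials in $\nu$. Following Nash [13], let $u_z=\max\{g_z-\bar g,0\}$ and consider the map

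$$\nu_z\longmapsto\frac{\nu_z+u_z}{1+\sum_{z'}u_{z'}}.$$

It is a continuous map of the simplex to itself, so it has a fixed point $\nu$ by Brouwer's theorem.

Some $z$ with $\nu_z>0$ has $g_z\le\bar g$, and hence $u_z=0$. The fixed-point equation at this $z$ forces $\sum_{z'}u_{z'}=0$. Therefore $g_z\le\bar g$ for all $z\in Z$. Since $L(D)\ge(1-\lambda)\bar g$, the lemma follows. □

PROOF OF THEOREM 1. We may assume that $Z=Z_\theta(w)$ is nonempty. Apply Lemma 1 with $\lambda=0$. The resulting $D$ is supported on $Z$, so

$$\varepsilon_D^*\le\sum_hw(h)\varepsilon_D(h)=\mathop{\mathrm E}_{z\sim D}q_w(z)<\theta.$$

Hence $L(D)<1-\delta$, and $c_D(z)>\delta$ throughout $Z$. A rule that is wrong on some $z\in Z$ is contradicted there with probability $c_D(z)$, so it is not a $\delta$-reference. □

To control the error of the reference as well, we mix in a distribution on which agreeing with the vote is costly.

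LEMMA 2. *Let $Z$ be a nonempty set of examples on which $q_w\le\theta$, where $\theta>0$. Let $B$ be a distribution with $\varepsilon_B(h)\le a$ for all $h$ in the support of $w$. Suppose $\kappa$ is achievable for $(\mathcal F,r)$, possibly only with average references.*

(a) *If no $f\in\mathcal F$ is right on $Z$, then $\kappa\ge1/\theta$.*

(b) *If $r<\infty$ and every $f\in\mathcal F$ that is right on $Z$ has $\varepsilon_B(f)\ge\mu>ra$, then $\kappa\ge(1-ra/\mu)/\theta$.*

PROOF. Fix $\lambda\in[0,1)$ and put $\bar a=\lambda a+(1-\lambda)\theta$. Suppose that

$$\kappa\bar a<1-\lambda.\tag{2}$$

Then there are $\alpha,c\in(0,1)$ such that $\kappa\bar a+\gamma\le(1-c)(1-\alpha)(1-\lambda)$ for all small $\gamma$. Take such a $\gamma$, take $\delta<c\alpha(1-\lambda)/|Z|$, and take an algorithm that achieves $\kappa$ with these parameters.

Let $U$ be uniform on $Z$. Apply Lemma 1 to distributions of the form

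$$D=\lambda B+(1-\lambda)\alpha U+(1-\lambda)(1-\alpha)\nu,$$

with the first two terms fixed. Averaging over $w$ shows that $\varepsilon_D^*\le\bar a$ for all of them. The lemma therefore gives one with $c_D(z)\ge c$ throughout $Z$.

Each $z\in Z$ has mass at least $\alpha(1-\lambda)/|Z|$. By the choice of $\delta$, every average $\delta$-reference at $D$ is right on $Z$.

In case (a) this is impossible. Thus (2) fails for $\lambda=0$, which is the claim.

In case (b), the reference promised by the algorithm satisfies $\lambda\mu\le\varepsilon_D(f)\le r\bar a+\gamma$. Letting $\gamma\to0$, we see that (2) implies $\lambda\mu\le r\bar a$. In terms of $u=\lambda/(1-\lambda)$, this says

$$u>\frac{r\theta}{\mu-ra}\quad\Longrightarrow\quad\kappa(ua+\theta)\ge1.$$

Letting $u$ decrease to $r\theta/(\mu-ra)$ gives $\kappa\theta\mu/(\mu-ra)\ge1$. □

For the upper bound we follow the analysis of [7], raising the threshold until the algorithm answers only when the vote is lopsided.

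LEMMA 3. *Let $t\ge2$, $0<\beta\le1/8$ and $0<\delta<1$. Run the algorithm of* [7] *with*

$$\eta=\frac{\ln(|\mathcal H|/\beta)}\beta,\qquad\Delta=\frac1\eta\ln\Big(\frac t{1-\beta}-1\Big)+\frac\beta\eta,\qquad m\ge\frac{8\eta^2}{\beta^2}\ln\frac2\delta.$$

*For every $D$ we have $L(D)\le t\varepsilon_D^*+6t\beta+\delta$. Moreover, there is a distribution $w$, supported on hypotheses of error at most $\varepsilon_D^*+\beta$, such that $c_D(z)\le\delta$ for every $z\notin Z_{1/t}(w)$.*

PROOF. Put $\sigma=\beta/\eta$ and $\Delta_0=\Delta-\sigma$. Since $\eta/(8m)\le\sigma/2$, inequality (1) with $\lambda=\sigma/4$ shows that $\hat\ell(x)$ deviates from $\ell(x)$ by $\sigma$ or more in a given direction with probability at most $\delta$.

Let $Q(h)$ be proportional to $e^{-\eta\varepsilon_D(h)}$. Then

$$q_Q(x,y)=\frac1{1+e^{\eta y\ell(x)}},\qquad\frac1{1+e^{\eta\Delta_0}}=\frac{1-\beta}t.$$

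The hypotheses with error above $\varepsilon_D^*+\beta$ have total weight at most $|\mathcal H|e^{-\eta\beta}=\beta$. Let $w$ be $Q$ conditioned on the remaining ones.

If $(x,y)\notin Z_{1/t}(w)$, then $q_Q(x,y)\ge(1-\beta)/t$, and so $y\ell(x)\le\Delta_0$. Predicting $y$ requires $y\hat\ell(x)>\Delta_0+\sigma$. Hence $c_D(x,y)\le\delta$.

Similarly, $c_D(x,y)\ge1-\delta$ whenever $y\ell(x)>\Delta_0+2\sigma$. All other examples have $q_Q\ge e^{-2\beta}(1-\beta)/t$. The entropy of $Q$ is at most $\ln|\mathcal H|$, which gives

$$\mathop{\mathrm E}_{z\sim D}q_Q(z)=\sum_hQ(h)\varepsilon_D(h)\le\varepsilon_D^*+\frac{\ln|\mathcal H|}\eta\le\varepsilon_D^*+\beta.$$

By Markov's inequality,

$$L(D)\le\frac{te^{2\beta}}{1-\beta}(\varepsilon_D^*+\beta)+\delta\le t(1+4\beta)(\varepsilon_D^*+\beta)+\delta\le t\varepsilon_D^*+6t\beta+\delta.\qquad\square$$

PROOF OF THEOREM 2. Apply Lemma 3 with $t=\pi(\mathcal F,r)$. Admissibility with $B=D$ provides an $f\in\mathcal F$ that is right on $Z_{1/t}(w)$ and, if $r<\infty$, has error at most $r(\varepsilon_D^*+\beta)$. No example $(x,-f(x))$ lies in $Z_{1/t}(w)$, so $f$ is a $\delta$-reference. Taking $\beta$ and $\delta$ small proves $\kappa(\mathcal F,r)\le\pi(\mathcal F,r)$ for all $r\le\infty$.

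Now let $t<\pi(\mathcal F,s)$, and let $w$ and $B$ witness that $t$ is not admissible. Put $Z=Z_{1/t}(w)$, and let $a$ be the largest $B$-error in the support of $w$. The set $Z$ is nonempty because $\mathcal F\supseteq\mathcal H$.

If no member of $\mathcal F$ is right on $Z$, then Lemma 2(a) gives $\kappa(\mathcal F,r)\ge t$. This is the only possibility when $s=\infty$, and it applies to $r=\infty$ as well. Otherwise, the least $B$-error of such a member is some $\mu>sa$, and Lemma 2(b) gives $\kappa(\mathcal F,r)\ge(1-r/s)t$.

Finally, by Markov's inequality, any rule that is right on $Z_{1/t}(w)$ has $B$-error at most $t\,\mathrm E_{z\sim B}\,q_w(z)\le ta$. Hence $\pi(\mathcal F,r)=\pi(\mathcal F,\infty)$ whenever $r\ge\pi(\mathcal F,\infty)$. □

**4. The number of hypotheses in the reference.** We begin with the two extremes. Call a set of examples *realizable* if some $h\in\mathcal H$ is right on it. The *dual Helly number* of $\mathcal H$ is the largest size of a minimal unrealizable set.

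COROLLARY 1. *If $\mathcal F$ contains all rules, then $\kappa(\mathcal F,\infty)=2$. The ratio $\kappa(\mathcal H,\infty)$ equals the dual Helly number of $\mathcal H$.*

PROOF. The weighted majority is right on $Z_{1/2}(w)$, which proves the first claim.

For the second we repeat an argument of [2]. Let $n$ be the dual Helly number. By the union bound, any set of at most $n$ examples in $Z_{1/n}(w)$ is realizable. Hence the whole set is realizable, and $n$ is admissible.

Conversely, take a minimal unrealizable set $\{z_1,\ldots,z_n\}$, and choose $h_i$ that is wrong only on $z_i$ within this set. If $w$ is uniform on these hypotheses, then $q_w(z_i)=1/n$ for every $i$. So no $t<n$ is admissible. Now apply Theorem 2. □

Between the extremes, let $\mathcal F_k$ consist of all rules $g(h_1(x),\ldots,h_k(x))$, where $h_1,\ldots,h_k\in\mathcal H$ and $g$ is any Boolean function.

THEOREM 3. *Let $k$ be even with $2\le k\le N$. Every class of $N$ hypotheses has $\kappa(\mathcal F_k,\infty)\le2N/k$, with equality for the $N$ coordinate functions on $\{-1,+1\}^N$. For that class, any algorithm with loss at most $\kappa\varepsilon_D^*+\gamma$ and a $\delta$-reference in $\mathcal F_k$ at every $D$ satisfies*

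$$k\ge\frac{2(1-\gamma-\delta)}\kappa\,N.$$

PROOF. Given $w$, let $f$ be the weighted majority of the $k$ heaviest hypotheses. These have total weight at least $k/N$. Wherever $f$ is wrong, $q_w$ is at least $k/(2N)$. Thus $2N/k$ is admissible.

For the coordinate functions, let $w$ be uniform and let $\theta>k/(2N)$. Suppose $f$ depends only on a set $I$ of $k$ coordinates, and split $I$ into halves $I_+$ and $I_-$. Let $x$ equal $-1$ on $I_-$ and $+1$ elsewhere. Let $x'$ equal $+1$ on $I_+$ and $-1$ elsewhere.

Both $(x,+1)$ and $(x',-1)$ lie in $Z_\theta(w)$. But $x$ and $x'$ agree on $I$, so $f$ is wrong on one of these examples. The two lower bounds now follow from Theorems 2 and 1. □

For instance, with $\kappa=5$ and $\gamma+\delta\le1/2$, the reference must consult at least a fifth of the class.

**5. A nearly optimal halfspace as the reference.** A halfspace labels $x\in\mathbb R^d$ by $+1$ if $\langle u,x\rangle\ge b$ and by $-1$ otherwise. Let $\kappa_d(r)$ be the supremum of $\kappa(\mathcal H,r)$ over nonempty finite sets $X\subset\mathbb R^d$, where $\mathcal H$ consists of the restrictions of halfspaces to $X$.

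THEOREM 4. *Let $d\ge1$, $1<r<\infty$ and $R=r/(r-1)$. Then*

$$\max\Big\{d+2,\ \tfrac14R^{\lfloor d/4\rfloor/4-1}\Big\}\le\kappa_d(r)\le(d+2)R^{d+2}.$$

*Consequently $\ln\kappa_d(r)=\Theta(\ln d+d\ln R)$, with absolute constants, for all $d\ge20$ and $r>1$. For $d+2\le r\le\infty$ we have $\kappa_d(r)=d+2$.*

The parameters $(u,b)$ that are right on a given example form a convex subset of $\mathbb R^{d+1}$. By Helly's theorem, every finite unrealizable set therefore has an unrealizable subset of size at most $d+2$. We also need the following quantitative form of Helly's theorem.

THEOREM 5 (Kalai [11]; see also [1]). *Suppose that among $M$ convex sets in $\mathbb R^l$ no $l+\rho+1$ have a common point, where $\rho$ is an integer with $0\le\rho\le M-l$. Then the number of subfamilies of size $n$ that have a common point is at most*

$$\sum_{i=0}^l\binom{M-\rho}i\binom\rho{n-i}.$$

The next lemma is a probabilistic form of this bound. Estimates of the same kind are known in scenario optimization [3].

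LEMMA 4. *Let $Z$ be realizable, and suppose the least $B$-error of a halfspace that is right on $Z$ is $\mu>0$. Draw $z_1,z_2,\ldots$ independently from $B$. Let $\tau$ be the first $n$ for which $Z\cup\{z_1,\ldots,z_n\}$ is unrealizable. Then $\tau$ is finite almost surely, and for $0\le a<\mu$,*

$$\mathrm E\,(1-a)^{-\tau}\le\Big(\frac\mu{\mu-a}\Big)^{d+2}.$$

PROOF. Take lists of $M$ examples whose empirical distributions tend to $B$ as $M\to\infty$. To each entry associate the convex set of parameters that are right on both $Z$ and that entry. Let $\rho$ be the largest number of these sets with a common point. Since $\mathcal H$ is finite, $\rho/M\to1-\mu$.

Apply Theorem 5 with $l=d+1$, divide by $\binom Mn$, and let $M\to\infty$. This gives

$$\Pr[\tau>n]\le\Pr[\mathrm{Bin}(n,\mu)\le d+1].$$

So $\tau$ is stochastically dominated by a sum of $d+2$ independent geometric variables on $\{1,2,\ldots\}$ with success probability $\mu$. Each such variable $G$ has $\mathrm E(1-a)^{-G}=\mu/(\mu-a)$. □

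We can now prove the extension of the centerpoint theorem. Without the condition on the error, the lemma below is the usual centerpoint argument, with $\theta=1/(d+2)$.

LEMMA 5. *Let $w$ be a distribution over halfspaces, each with $B$-error at most $a$. Let $r>1$, $R=r/(r-1)$ and $\theta=R^{-(d+2)}/(d+2)$. Then some halfspace is right on $Z_\theta(w)$ and has $B$-error at most $ra$.*

PROOF. Put $Z=Z_\theta(w)$. Since $\theta\le1/(d+2)$, Helly's theorem and the union bound show that $Z$ is realizable. Let $\mu$ be the least $B$-error of a halfspace that is right on $Z$, and suppose that $\mu>ra$. In particular, $a<\mu\le1$.

Draw $z_1,z_2,\ldots$ and define $\tau$ as in Lemma 4. Let $W_n$ be the weight under $w$ of the halfspaces that are right on $z_1,\ldots,z_n$.

At time $\tau$, some subset of $Z\cup\{z_1,\ldots,z_\tau\}$ of size at most $d+2$ is unrealizable. Every halfspace counted in $W_\tau$ must be wrong on one of the members of $Z$ in this subset. Hence

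$$W_\tau\le(d+2)\theta=R^{-(d+2)}.\tag{3}$$

On the other hand, each halfspace in the support of $w$ survives a new example with probability at least $1-a$. Thus $W_n(1-a)^{-n}$ is a submartingale starting at 1. When stopped at $\tau$ it is dominated by $(1-a)^{-\tau}$, which is integrable by Lemma 4. Optional stopping, (3) and Lemma 4 give

$$1\le\mathrm E\big[W_\tau(1-a)^{-\tau}\big]\le R^{-(d+2)}\Big(\frac\mu{\mu-a}\Big)^{d+2}.$$

But $\mu>ra$ implies $\mu/(\mu-a)<R$, a contradiction. □

PROOF OF THEOREM 4. The upper bound follows from Lemma 5 and Theorem 2.

The vertices of a simplex, labeled $-1$, and its center, labeled $+1$, form a minimal unrealizable set of size $d+2$. By Helly's theorem no such set is larger. Corollary 1 and Theorem 2 therefore give $\kappa_d(r)\ge d+2$, with equality for $r\ge d+2$.

For the exponential lower bound we use the neighborliness of the moment curve. Put

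$$p=\lfloor d/4\rfloor,\qquad j=\Big\lfloor\frac p{2(r-1)}\Big\rfloor,\qquad n=2p+j.$$

If $j=0$, then $R^{p/4}\le e^{p/(4(r-1))}\le e^{1/2}$, and the claim follows from the bound $d+2$. So assume $j\ge1$, which also gives $p\ge1$.

Let $x_i=(i,i^2,\ldots,i^d)$ for $1\le i\le n$. For each set $I$ of $p$ indices, let $\bar x_I$ be the mean of the points $x_i$ with $i\in I$. Let $X$ consist of all these points and means. Take $B$ uniform on the examples $(x_i,-1)$, and let $Z$ consist of the examples $(\bar x_I,+1)$.

The negative side of a halfspace is convex. A halfspace that is right on $Z$ therefore labels fewer than $p$ of the points $x_i$ by $-1$. Its $B$-error is at least

$$\mu=\frac{p+j}n.$$

We next construct a vote that is nearly unanimous on $Z$ and whose members have smaller $B$-error. For a set $A$ of $2p$ indices, the polynomial

$$P_A(v)=\prod_{i\in A}(v-i)^2-\frac1{2p}$$

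has degree $4p\le d$. Hence there is an affine function $g_A$ on $\mathbb R^d$ with $g_A(x_i)=P_A(i)$ for all $i$. Let $h_A$ be the halfspace $g_A\ge0$.

The product vanishes on $A$ and is at least 1 at every other index. So $h_A$ labels $x_i$ by $-1$ exactly when $i\in A$, and its $B$-error is $a=j/n$. Also, $g_A(\bar x_I)$ equals $-1/(2p)$ if $I\subseteq A$, and is at least $1/(2p)$ otherwise.

Let $w$ be the distribution of $h_A$ for uniformly random $A$. Then

$$q_w(\bar x_I,+1)=\Pr[I\subseteq A]\le\Big(\frac{2p}n\Big)^p=:\theta.$$

Since $p\ge2(r-1)j$, we have

$$1-\frac{ra}\mu=1-\frac{rj}{p+j}\ge\frac{r-1}{2r-1}\ge\frac1{2R}.$$

Since $j\ge p/(2(r-1))-1$, Bernoulli's inequality gives

$$\frac1\theta=\Big(1+\frac j{2p}\Big)^p\ge\Big(1-\frac1{2p}\Big)^p\Big(1+\frac1{4(r-1)}\Big)^p\ge\frac12R^{p/4}.$$

Lemma 2(b) now yields $\kappa_d(r)\ge\frac14R^{p/4-1}$.

For $d\ge20$ we have $p/4-1\ge d/100$ and $\ln(d+2)\ge2\ln4$. Averaging the logarithms of the two lower bounds gives

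$$\ln\kappa_d(r)\ge\frac14\ln(d+2)+\frac d{200}\ln R,$$

which matches the upper bound up to a constant factor. □

**6. Agreement on a random instance.** The guarantee of [7] comes in two forms, one for each fixed instance and one for a random instance. The lower bounds of our Theorem 2 cover both, because $\delta$ tends to zero while the class is fixed. The two forms differ when $\delta$ is fixed and the class grows. Theorem 3 then requires a number of hypotheses proportional to $|\mathcal H|$, while an average reference needs a number that is independent of the class.

Let $K(\kappa,\delta)$ be the least $k$ with the following property. For every class on a finite instance space and every $\gamma>0$, some algorithm has loss at most $\kappa\varepsilon_D^*+\gamma$ and an average $\delta$-reference in $\mathcal F_k$ at every $D$.

THEOREM 6. *For fixed $\kappa>2$, as $\delta\to0$,*

$$K(\kappa,\delta)=(2+o(1))\frac{\ln(1/\delta)}{\ln\big(\kappa^2/(4\kappa-4)\big)}.$$

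PROOF. Write $\phi(v)=4v(1-v)$, so that $\phi(1/\kappa)=(4\kappa-4)/\kappa^2$.

For the upper bound, use Lemma 3 with $t=\kappa$, with $\beta$ small, and with failure probability $\min\{\gamma,\delta\}/2$. As in [14], let $f$ be the majority of $k$ independent draws from $w$. By Chernoff's bound, $f$ is wrong on a given example of $Z_{1/\kappa}(w)$ with probability at most $\phi(1/\kappa)^{k/2}$.

Hence, for some choice of $f$, the instances $x$ with $(x,-f(x))\in Z_{1/\kappa}(w)$ have mass at most $\phi(1/\kappa)^{k/2}$. At every other instance, $f$ is contradicted with probability at most $\delta/2$. It therefore suffices that $\phi(1/\kappa)^{k/2}\le\delta/2$.

For the lower bound, fix $0<v<\theta<1/\kappa$ and put $\gamma=(1-\kappa\theta)/2$. Let $k$ be the even member of $\{K,K+1\}$. Use the coordinate functions on $\{-1,+1\}^N$, with $w$ uniform and $Z=Z_\theta(w)$. Under $B$, let $y$ be uniform and let each coordinate equal $-y$ independently with probability $v$.

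If exactly half of $k$ given coordinates are positive, those coordinates carry no information about $y$. Every $f\in\mathcal F_k$ thus has

$$\varepsilon_B(f)\ge\frac12\binom k{k/2}(v(1-v))^{k/2}\ge\frac{\phi(v)^{k/2}}{2(k+1)}=:b.$$

By the law of large numbers, we can choose $N\ge k$ so large that $B(Z)\ge1-b/2$.

Take an algorithm as in the definition of $K$, and apply Lemma 1 with $\lambda=\gamma/2$. The resulting $D$ has $\varepsilon_D^*\le\theta$, so $L(D)\le1-\gamma$. It follows that $c_D(z)\ge\gamma/2$ throughout $Z$.

Every $f\in\mathcal F_k$ is wrong on a subset of $Z$ whose $D$-mass is at least $\gamma b/4$. Since one such $f$ is an average $\delta$-reference,

$$\delta\ge\frac{\gamma^2b}8=\frac{\gamma^2\phi(v)^{k/2}}{16(k+1)}.$$

The upper bound gives $k=O(\ln(1/\delta))$. Taking logarithms, we obtain

$$\liminf_{\delta\to0}\frac{K(\kappa,\delta)}{\ln(1/\delta)}\ge\frac2{\ln(1/\phi(v))}.$$

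Now let $v$ increase to $1/\kappa$. □

**7. Discussion.** These results bear on both questions from [7]. Abstention alone does not give a constant ratio for all classes. By Theorem 1, the references must also reproduce every vote where that vote is lopsided. This is a statement about the references across all distributions. It does not say that the algorithm must compute a vote, or that its reference is complicated at every distribution.

As a possible gold standard, [7] proposes the sign of the true log ratio in the limit $\eta\to\infty$. When the best hypothesis is unique, this rule equals that hypothesis. Such distributions are dense, $\mathcal H$ is finite, and being a $\delta$-reference is a closed condition on $D$. An algorithm with the proposed reference therefore has some best hypothesis as a $\delta$-reference at every $D$, which is our case $r=1$. For halfspaces with $d\ge20$, letting $r\to1$ in Theorem 4 shows that no ratio independent of $X$ is then possible. The theorem also gives the rate of divergence, namely $(r-1)^{-\Theta(d)}$.

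For fixed $r$, the exponential cost in Theorem 4 is paid in abstentions. An algorithm whose reference has error at most $r\varepsilon_D^*+\gamma$ makes mistakes with probability at most $r\varepsilon_D^*+\gamma+\delta$. Since the loss never exceeds 1, an exponential ratio can only appear when $\varepsilon_D^*$ and $\gamma$ are exponentially small. The lower bound $d+2$ already applies to errors of order $1/d$.

The sample size in Lemma 3 depends on $|\mathcal H|$, and so, for halfspaces, on $|X|$. A standard variant of bagging removes this dependence. Let $Q$ be the distribution of an empirical error minimizer on a block of examples large enough that its error exceeds $\varepsilon_D^*+\beta$ with probability at most $\beta$. The block size depends only on $\beta$ and the VC-dimension. Train on $\lceil\ln(1/\delta)/(2\beta^2)\rceil$ independent blocks, and predict $y$ if the fraction of dissenting votes is below $(1-\beta)/t-\beta$.

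The proof of Lemma 3 then goes through with Hoeffding's inequality in place of (1). It gives the same conclusion about $c_D$ and, for small $\beta$,

$$L(D)\le\frac{\varepsilon_D^*+2\beta}{(1-\beta)/t-2\beta}+\delta.$$

Thus this form of bagging also attains the upper bounds of Theorem 2.

**8. Future research.** Theorem 4 determines the exponent only up to a constant factor. The sharp constant is open, as is the rate of growth as $r\to1$ in small dimensions.

We have also optimized only the ratio. Our lower bounds hold at every sample size, and we have not shown that the sample sizes in the upper bounds are necessary. It would be useful to know how many examples are needed to come within a given distance of the optimal ratio.

## REFERENCES

[1] Alon, N. and Kalai, G. (1985). A simple proof of the upper bound theorem. *European J. Combin.* **6** 211–214.

[2] Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *Proc. COLT*. arXiv:2005.11818.

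[3] Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* **19** 1211–1230.

[4] Chase, Z., Moran, S. and Yehudayoff, A. (2023). Stability and replicability in learning. In *Proc. FOCS*.

[5] Dwork, C. and Feldman, V. (2018). Privacy-preserving prediction. In *Proc. COLT*.

[6] El-Yaniv, R. and Wiener, Y. (2010). On the foundations of noise-free selective classification. *J. Mach. Learn. Res.* **11** 1605–1641.

[7] Freund, Y., Mansour, Y. and Schapire, R. E. (2004). Generalization bounds for averaged classifiers. *Ann. Statist.* **32** 1698–1722. arXiv:math/0410092.

[8] Gelbhart, R. and El-Yaniv, R. (2017). The relationship between agnostic selective classification, active learning and the disagreement coefficient. arXiv:1703.06536.

[9] Hanneke, S., Karbasi, A., Mahmoody, M., Mehalel, I. and Moran, S. (2022). On optimal learning under targeted data poisoning. In *Proc. NeurIPS*. arXiv:2210.02713.

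[10] Hopkins, M., Impagliazzo, R. and Ye, C. (2025). Approximate replicability in learning. arXiv:2510.20200.

[11] Kalai, G. (1984). Intersection patterns of convex sets. *Israel J. Math.* **48** 161–174.

[12] Kane, D., Livni, R., Moran, S. and Yehudayoff, A. (2019). On communication complexity of classification problems. In *Proc. COLT*.

[13] Nash, J. (1951). Non-cooperative games. *Ann. of Math.* **54** 286–295.

[14] Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.* **26** 1651–1686.

[15] Wiener, Y. and El-Yaniv, R. (2015). Agnostic pointwise-competitive selective classification. *J. Artificial Intelligence Res.* **52** 171–201.
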